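# Convex Sets with Nonexpansive Metric Projection in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

We determine the nonempty closed convex subsets $C$ of a separable real $L_p$ space, $1<p<\infty$, $p\ne2$, whose metric projection $P_C$ is nonexpansive, that is, coincides with the sunny nonexpansive retraction. They are the order intervals cut by sum and difference inequalities on pairs of points, in such a way that no element of the interval violates two overlapping pairs. We give a formula for $P_C$ and show that $2P_C-I$ is nonexpansive too. This extends the description of bicontractive projections on real $L_p$ from subspaces to convex sets.

## 1. Introduction

Let $E$ be a uniformly convex and smooth real Banach space, and let $C\subseteq E$ be nonempty, closed, and convex. The *metric projection* $P_C$ sends $z\in E$ to its nearest point in $C$. A retraction $Q$ of $E$ onto $C$ is *sunny* if $Q(Qz+t(z-Qz))=Qz$ for all $z\in E$ and $t\ge0$. There is at most one sunny nonexpansive retraction onto $C$, denoted by $Q_C$. Since $P_C$ is always sunny, it is nonexpansive exactly when $Q_C$ exists and equals $P_C$.

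In 2013, Zegeye and Shahzad [1] studied the set $\mathcal F$ of common fixed points of finitely many strict pseudocontractions that also solve an accretive variational inequality. Their iteration converges strongly to $Q_{\mathcal F}(0)$. In a Hilbert space this is the minimum-norm solution $P_{\mathcal F}(0)$, and both symbols occur in the proof of their Banach space theorem. The two points can differ, however. For $\mathcal F=\{x\in\ell_p^2:x_1+2x_2\ge1\}$, Lemma 1 below gives

$$Q_{\mathcal F}(0)\in\mathbb R_+(1,2^{p-1}),\qquad P_{\mathcal F}(0)\in\mathbb R_+(1,2^{1/(p-1)}).\tag{1}$$

In 1957, Phelps [2] showed that, in dimension at least three, nonexpansiveness of all metric projections characterizes Hilbert spaces. This does not identify the individual sets that have the property in a given space.

For subspaces of $L_p$ the answer is known. Andô [3] described the contractive linear projections. Byrne and Sullivan [4] and Bernau and Lacey [5] proved that, if $P$ and $I-P$ are both contractive, then $2P-I$ is an isometry. Borodin et al. [6] studied the finite-dimensional subspaces with Lipschitz metric projection.

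For convex subsets of $\ell_p$, Davis and Enflo [7] described the nonexpansive retracts by inequalities in at most two coordinates. By (1), such inequalities do not suffice to make $P_C$ nonexpansive. We therefore ask the following.

*Question.* For which convex sets $\mathcal F\subseteq L_p$ is $Q_{\mathcal F}(0)$ the minimum-norm element, wherever the origin is placed?

We answer this for every separable real $L_p$ space with $1<p<\infty$, $p\ne2$. In $\ell_p$, the sets are obtained from a box $\{l_i\le x_i\le r_i\}$ by imposing inequalities $\pm x_i\pm x_j\le c$, subject to one rule: at each point of the box, the violated pairs $\{i,j\}$ are disjoint. In $L_p$, the pairs are given by measurable maps. Unlike the subspaces of [4, 5], these sets need not split into pieces of dimension one and two.

## 2. Preliminaries

Throughout, $1<p<\infty$, $p\ne2$, and $p'=p/(p-1)$. Unless stated otherwise, $E$ is the real space $L_p(\Omega,\mu)$, where $\mu$ is a $\sigma$-finite measure on a standard Borel space. Up to isometry, this covers all separable $L_p$ spaces. We write $t^{\langle s\rangle}=|t|^s\operatorname{sgn}t$. The duality mapping $Jx=x^{\langle p-1\rangle}$ is a homeomorphism of $L_p$ onto $L_{p'}$. The letter $C$ denotes a nonempty closed convex subset of $E$, and $\operatorname{med}$ is the pointwise median of three functions.

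**Lemma 1** (see [8, 9]). *A point $a\in C$ equals $P_Cz$ if and only if $\langle y-a,J(z-a)\rangle\le0$ for all $y\in C$. A retraction $Q$ of $E$ onto $C$ is sunny and nonexpansive if and only if $\langle z-Qz,J(y-Qz)\rangle\le0$ for all $z\in E$, $y\in C$.*

**Lemma 2** (see [10]). *A measure-preserving isomorphism between the measure algebras of two finite standard measure spaces is induced by a measure-preserving Borel bijection between conull subsets.*

Call an injective Borel map $\theta:B\to\Omega$, with $B\subseteq\Omega$ Borel, *admissible* if it and its inverse preserve null sets. Then

$$U_\theta x:=\Big(\frac{d(\mu\circ\theta)}{d\mu}\Big)^{1/p}\,x\circ\theta\tag{2}$$

maps $L_p(\theta B)$ isometrically onto $L_p(B)$. A *link* is an admissible map $\tau:B\to\Omega$ with $B\cap\tau B=\emptyset$. An *elementary inequality* has one of the forms

$$\sigma x\le c\ \text{ a.e. on }B,\qquad \sigma x+\sigma'U_\tau x\le c\ \text{ a.e. on }B,\tag{3}$$

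where $\tau$ is a link on $B$, $c$ is measurable, and $\sigma,\sigma'$ are measurable with values $\pm1$. Its solution set is closed and convex. It is also closed under $\operatorname{med}$, because the median is monotone and commutes with affine maps of $\mathbb R$.

For $a\in C$, put

$$T_C(a):=\overline{\bigcup_{n\ge1}n(C-a)},\qquad N_C(a):=\{v:P_C(a+v)=a\}.$$

**Lemma 3.** *Let $P_C$ be nonexpansive, $a\in C$, $K=T_C(a)$, and $N=N_C(a)$. Then $P_K$ is nonexpansive,*

$$N=N_K(0)=\{v:\langle y,Jv\rangle\le0\ \ \forall y\in K\}=\{v:\langle v,Jy\rangle\le0\ \ \forall y\in K\},\tag{4}$$

*and $JK$ is the polar cone of $N$. In particular, $N$ and $JK$ are closed convex cones.*

*Proof.* The maps $P_{n(C-a)}$ are nonexpansive and converge pointwise to $P_K$ by uniform convexity. Lemma 1 gives the first two equalities in (4), and the inclusion of $N$ in the last set. If $v$ belongs to the last set and $b=P_Kv$, then Lemma 1 with $y=0$ gives $\|b\|^p\le\langle v,Jb\rangle\le0$. So $v\in N$.

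By (4), $JK$ lies in the polar of $N$. Conversely, let $Jz$ lie in that polar, and put $u=P_Kz$, $v=z-u$. Since $u+K\subseteq K$, we have $v\in N$. Since $0,2u\in K$, we have $\langle v,Ju\rangle=0$. Hence $\langle z-u,Jz-Ju\rangle\le0$, so $z=u\in K$. □

In the next two lemmas, $K$ is a closed convex cone with $P_K$ nonexpansive, $N=N_K(0)$, and $u\ne0$ satisfies $\pm u\in K$. Put $S=\{u\ne0\}$ and $d\nu=|u|^pd\mu$. Functions on $S$ are extended by zero. The first proof adapts an argument from the linear theory [3, 11].

**Lemma 4.** *Let $y\in K$ and $g=y/u$ on $S$. Then $K$ contains $1_Sy$, $1_{\Omega\setminus S}y$, $ug^+$, and $u1_{\{g>c\}}$ for every $c\in\mathbb R$.*

*Proof.* Both $K$ and $JK$ are convex cones. So, for $t>0$,

$$\xi_t:=J^{-1}(Ju+tJy)-u\in K,\qquad \eta_t:=J(u+ty)-Ju\in JK.$$

As $t\downarrow0$, dominated convergence gives the norm limits

$$\begin{aligned}
&\xi_t/t\to(p'-1)ug^{\langle p-1\rangle},&&\eta_t/t^{p-1}\to J(1_{\Omega\setminus S}y)&&(p<2),\\
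&\eta_t/t\to(p-1)J(ug^{\langle p'-1\rangle}),&&\xi_t/t^{p'-1}\to1_{\Omega\setminus S}y&&(p>2).
\end{aligned}$$

The domination comes from the mean value theorem on the left, and from $|a^{\langle s\rangle}-b^{\langle s\rangle}|\le2|a-b|^s$, $0<s<1$, on the right.

Thus $1_{\Omega\setminus S}y\in K$ and $ug^{\langle\kappa\rangle}\in K$, where $\kappa:=\min\{p,p'\}-1\in(0,1)$. Iterating and passing to the limit yields $u\operatorname{sgn}g\in K$. Apply this to $y-c'u$, add $u$, and let $c'\downarrow c$. We obtain $u1_{\{g>c\}}\in K$, and hence $-u1_{\{g\le c\}}\in K$. Finally, $ug^+$ and $-ug^-$ are limits of nonnegative combinations of these functions, and their sum is $1_Sy$. □

**Lemma 5.** *Let $v\in N$ vanish off $S$, and put $h=v/u$. Up to null sets, there is a $\nu$-preserving link $\tau$ from $\{h>0\}$ onto $\{h<0\}$ such that, on $\{h>0\}$,*

$$h\circ\tau=-h,\qquad y/u\le(y/u)\circ\tau\quad\text{for every }y\in K.\tag{5}$$

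*The inequality in (5) is elementary, with $c=0$.*

*Proof.* Let $M=\{f\in L_p(\nu):uf\in N\}$, and let $g$ range over the functions $y/u$, $y\in K$. By (4), membership of $f\in L_p(\nu)$ in $M$ is equivalent to each of the conditions

$$\int fg^{\langle p-1\rangle}d\nu\le0\ \ \forall g,\qquad\qquad\int f^{\langle p-1\rangle}g\,d\nu\le0\ \ \forall g.\tag{6}$$

Let $D$ consist of the $f\in L_1(\nu)$ with $\int f\,d\nu=0$ and $\int_{\{g>c\}}f\,d\nu\le0$ for all $g$ and $c$. Lemma 4 and integration over level sets show that, for $f\in L_p(\nu)$,

$$f\in M\iff f\in D\iff f^{\langle p-1\rangle}\in D.$$

Hence $f\in M$ implies $f^{\langle\kappa\rangle}\in M$. By iteration,

$$f\in M\ \Longrightarrow\ \operatorname{sgn}f\in M\ \text{ and }\ \nu\{f>0\}=\nu\{f<0\}.\tag{7}$$

Next we use a separation argument in the manner of Strassen [12]. We claim that

$$f\in M,\ A\subseteq\{f>0\}\ \Longrightarrow\ f1_A-\rho\in M\ \text{ for some }0\le\rho\le f^-.\tag{8}$$

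Otherwise, the weakly compact convex set of all $u(f1_A-\rho)$ misses $N$. The polar of $N$ is $JK$, so some $\varphi=g^{\langle p-1\rangle}$ satisfies $\int(f1_A-\rho)\varphi\,d\nu>0$ for all such $\rho$. Taking $\rho=f^-1_{\{\varphi>0\}}$ gives $\int f\varphi^+d\nu>0$. This contradicts (6), since $ug^+\in K$.

Put $B^\pm=\{\pm h>0\}$, and let $A\subseteq B^+$. By (8), applied to $\operatorname{sgn}h$, there is $0\le\rho\le1_{B^-}$ with $1_A-\rho\in M$. Every such $\rho$ satisfies $\int\rho\,d\nu=\nu(A)=\nu\{\rho>0\}$, so it is an indicator $1_{A'}$. It is unique, because the average of two choices is again a choice.

If $A_1,A_2$ are disjoint, then (7), applied to $1_{A_1\cup A_2}-1_{A_1'}-1_{A_2'}$, shows that $A_1',A_2'$ are disjoint. Hence $(A_1\cup A_2)'=A_1'\cup A_2'$. Replacing $u$ by $-u$ shows that every Borel subset of $B^-$ is of the form $A'$. Lemma 2 now gives a $\nu$-preserving link $\tau$ with $A'=\tau A$.

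By (6), $\int_Ag\,d\nu\le\int_{\tau A}g\,d\nu$ for all $A\subseteq B^+$, so $g\le g\circ\tau$. Now apply (8) to $h$ itself. By (7) and uniqueness, $\{\rho>0\}=\tau A$, whence

$$\int_Ah\,d\nu=\int\rho\,d\nu\le\int_{\tau A}h^-d\nu.$$

So $h\le-h\circ\tau$ on $B^+$, and equality holds because $\int h\,d\nu=0$.

Finally, preservation of $\nu$ means that $|U_\tau u|=|u|$ on $B^+$. The inequality in (5) therefore reads $(\operatorname{sgn}u)y-(\operatorname{sgn}U_\tau u)U_\tau y\le0$. □

**Lemma 6.** *If $P_C$ is nonexpansive, then $C$ is the solution set of countably many elementary inequalities. In particular, $C$ is closed under $\operatorname{med}$.*

*Proof.* First let $K$ be a closed convex cone with $P_K$ nonexpansive. Let $\widehat K\supseteq K$ be the convex cone defined by all elementary inequalities with $c=0$ that hold on $K$. We show that $\widehat K=K$.

Let $z\in\widehat K$, $u=P_Kz$, and $v=z-u$. We claim that $v=0$ on $S=\{u\ne0\}$. We may assume $u\ne0$. The cone $T_K(u)$ contains $K$ and $\pm u$. By Lemma 4 and (4), applied to this cone, $1_Sv\in N_K(u)$. Apply Lemma 5 to $1_Sv$. The resulting inequality holds on $K$, hence at $z$. It reads $1+h\le1-h$ on $\{h>0\}$. So $\{h>0\}$ and $\{h<0\}$ are null, which proves the claim.

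Fix $y\in K$, and put $z_t=z+ty\in\widehat K$ for $t\ge0$. By the claim, $z_t-P_Kz_t=z_t1_{A_t}$ for some set $A_t$. On $G=\{yz>0\}$ we have $|z_t|\ge|z|$. Since $I-P_K$ is $2$-Lipschitz,

$$\int_{G\cap(A_t\triangle A_s)}|z|^pd\mu\le(2\|y\|\,|t-s|)^p.$$

As $p>1$, subdividing $[0,t]$ shows that $G\cap A_t=G\cap A_0$ up to a null set. Hence

$$t\|y1_{G\cap A_0}\|\le\operatorname{dist}(z_t,K)\le\|z\|\qquad\text{for all }t\ge0,$$

so $G\cap A_0$ is null. Thus $vy\le0$ a.e. for every $y\in K$. This is an elementary inequality, so $v^2=vz\le0$ a.e. Therefore $z\in K$.

Now let $z$ satisfy all elementary inequalities that hold on $C$, and put $a=P_Cz$, $K=T_C(a)$. Then $z-a\in\widehat K=K$ and $z-a\in N_K(0)$, so $z=a\in C$. Countably many of the inequalities suffice, because $E\setminus C$ is Lindelöf. □

**Lemma 7.** *Let $P_C$ be nonexpansive, $a,y\in C$, and $v\in N_C(a)$. Then*

$$\int_{\{v(y-a)>0\}}|v|^pd\mu\le\tfrac12\|v\|^p.\tag{9}$$

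*Proof.* Put $K=T_C(a)$, $w=y-a$, $A=\{vw>0\}$, and $z=v1_A$. We may assume $z\neq0$. Let $u=P_Kz$, which is nonzero because $\langle w,Jz\rangle>0$. By Lemma 6,

$$u1_{\{uw>0\}}=\lim_{t\to\infty}\operatorname{med}(0,u,tw)\in K.$$

This function is pointwise at least as close to $z$ as $u$ is. So $uw>0$ on $S=\{u\ne0\}$.

Lemma 4 gives $1_{\Omega\setminus S}w\in T_K(u)$. Hence

$$0\ge\langle z-u,J(1_{\Omega\setminus S}w)\rangle=\int_{A\setminus S}|z||w|^{p-1}d\mu,$$

and $A\subseteq S$ up to a null set. Thus Lemma 5 applies to $T_K(u)$ and $z-u$. Here $h=z/u-1$ exceeds $-1$ on $A$ and equals $-1$ on $S\setminus A$. By (5), $h\le1$ and $\nu\{h=-1\}=\nu\{h=1\}$. Consequently $|u|\ge|z|/2$ on $A$, and

$$\|u1_{\Omega\setminus A}\|^p=\nu\{h=1\}\le\|z/2\|^p.$$

By (4) and Hölder's inequality,

$$0\ge\langle u,Jv\rangle\ge\tfrac12\|z\|^p-\tfrac12\|z\|\,\|v1_{\Omega\setminus A}\|^{p-1}.$$

So $\|v1_A\|\le\|v1_{\Omega\setminus A}\|$, which is (9). □

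We now pass from (9) to finitely many points of $\Omega$. Give $\mathbb R^k$ the $\ell_p$ norm $|\cdot|$. Call a nonempty closed convex set $\Gamma\subseteq\mathbb R^k$ *balanced* if it satisfies (9). By Lemma 1, this means that whenever a functional $f$ attains its maximum over $\Gamma$ at $a$,

$$\sum_{i:\,f_i(y_i-a_i)>0}|f_i|^{p'}\le\tfrac12\sum_i|f_i|^{p'}\qquad\text{for all }y\in\Gamma.\tag{10}$$

Let $P_C$ be nonexpansive. By Lemma 6, we can choose a sequence $\{x_n\}$ of real Borel functions, dense in $C$ and closed under pointwise midpoints and medians. Let $\theta_1,\dots,\theta_k$ be admissible maps on $B$ whose values are distinct at every point. Put

$$\hat x:=(U_{\theta_1}x,\dots,U_{\theta_k}x),\qquad\Gamma(\omega):=\overline{\{\hat x_n(\omega):n\ge1\}}.\tag{11}$$

Each $\Gamma(\omega)$ is convex and closed under medians. For $x\in C$, we have $\hat x(\omega)\in\Gamma(\omega)$ a.e.

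**Lemma 8.** *The set $\Gamma(\omega)$ is balanced for almost every $\omega\in B$.*

*Proof.* Let $a_\zeta(\omega)$ be the point of $\Gamma(\omega)$ nearest to $\zeta\in\mathbb R^k$. It is continuous in $\zeta$. It is measurable in $\omega$, being the limit as $j\to\infty$ of the first $\hat x_n(\omega)$ that realizes the distance within $1/j$. The function

$$H(v,d):=\sum_{i:\,v_id_i>0}|v_i|^p$$

is nonnegative and lower semicontinuous. So, if the lemma fails, there are a rational $\zeta$ and an index $m$ such that $H(\zeta-a_\zeta,\hat x_m-a_\zeta)>\frac12|\zeta-a_\zeta|^p$ on a set of positive measure. Choose $(\bar a,\bar y)$ in the essential range of $(a_\zeta,\hat x_m)$ with

$$H(\bar v,\bar y-\bar a)>\tfrac12|\bar v|^p,\qquad\bar v:=\zeta-\bar a.\tag{12}$$

For each small $\delta>0$, there are an index $n$ and a set $G\subseteq B$ of finite positive measure on which

$$|a_\zeta-\bar a|<\delta,\qquad|\hat x_n-\bar a|<\delta,\qquad|\hat x_m-\bar y|<\delta.$$

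Countably many Borel sets separate the points of $\Omega$, so we may shrink $G$ to make $\theta_1G,\dots,\theta_kG$ disjoint. Define $z\in E$ by $\hat z=\zeta$ on $G$ and $z=x_n$ off $\bigcup_i\theta_iG$. Put $b=P_Cz$ and $v=z-b$. Then

$$\int_G|\zeta-\hat b|^pd\mu\le\|v\|^p\le\|z-x_n\|^p\le\mu(G)(|\bar v|+\delta)^p.\tag{13}$$

On the other hand, $|\zeta-\hat b|\ge|\zeta-a_\zeta|\ge|\bar v|-\delta$ a.e. on $G$. So the mean over $G$ of the nonnegative function $|\zeta-\hat b|^p-|\zeta-a_\zeta|^p$ tends to zero with $\delta$. By uniform convexity, for every $\varepsilon>0$ the proportion of $G$ on which $|\hat b-\bar a|>\varepsilon$ tends to zero. Hence

$$\liminf_{\delta\to0}\frac1{\mu(G)}\int_{\{v(x_m-b)>0\}}|v|^pd\mu\ge H(\bar v,\bar y-\bar a).$$

Together with (12) and (13), this contradicts Lemma 7. □

The *bounding box* of a subset of $\mathbb R^k$ is the smallest product of closed intervals, possibly unbounded, that contains it.

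**Lemma 9.** *Let $\Gamma\subseteq\mathbb R^3$ be balanced and closed under medians. Suppose that the closures $\Gamma_{ij}$ of its three planar projections are balanced. Then every $\zeta$ in the bounding box of $\Gamma$ satisfies $(\zeta_1,\zeta_2)\in\Gamma_{12}$ or $(\zeta_1,\zeta_3)\in\Gamma_{13}$.*

*Proof.* Let $\xi$ lie in the bounding box of $\Gamma_{ij}$ but not in $\Gamma_{ij}$. Let $a$ be its nearest point in $\Gamma_{ij}$, and put $f=J(\xi-a)$. For each coordinate $k$ with $f_k\ne0$, some $y\in\Gamma_{ij}$ has $f_k(y_k-a_k)>0$. So (10) gives $|f_i|=|f_j|$. Since $f$ separates $\xi$ from $\Gamma_{ij}$, the set $\Gamma_{ij}$ is cut from its bounding box by at most four inequalities $\pm x_i\pm x_j\le c$.

If the three projections of a point lie in the sets $\Gamma_{ij}$, choose for each pair of coordinates an element of $\Gamma$ that approximates the point in that pair. Their median approximates it in all coordinates. Thus $\Gamma$ is the polyhedron defined by its bounding box and the inequalities above. In particular, its projections are closed.

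Suppose that $\zeta$ contradicts the conclusion. No side of the box is then a single point, so we may take $\zeta$ in its interior. For $s$ near $\zeta_1$, the section of $\Gamma_{12}$ over $s$ is a nonempty closed interval that misses $\zeta_2$. Let $a_2(s)$ be its point nearest to $\zeta_2$. Likewise, the section of $\Gamma$ over $(s,a_2(s))$ is nonempty and misses $\zeta_3$. Let $a_3(s)$ be its point nearest to $\zeta_3$.

The box does not obstruct motion toward $\zeta$. So at $(s,a_2(s),a_3(s))$ an inequality in $x_1,x_2$ is active, as is an inequality in $x_3$ and one other coordinate. The same two inequalities occur for two different values of $s$. They are therefore active along a segment in $\Gamma$, whose direction is $(1,1,1)$ after sign changes of the coordinates.

Their normals then have the form $e_i-e_j$ and have different supports. A positive combination $f$ of them is, up to order, $\pm(2,-1,-1)$. Apply (10) with $a$ the midpoint of the segment and $y$ a suitable endpoint. This gives $2^{p'}\le2$, which is false. □

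**Lemma 10.** *Let $O\subseteq\mathbb R^2$ be a nonempty set defined by nonstrict bounds on $s$, $t$, $s+t$, and $s-t$. Let $\pi$ be the Euclidean projection onto $O$. Then*

$$\langle y-\pi\zeta,J(\zeta-\pi\zeta)\rangle\le0,\qquad\langle\zeta-\pi\zeta,J(y-\pi\zeta)\rangle\le0\qquad(y\in O,\ \zeta\in\mathbb R^2).\tag{14}$$

*Moreover, $2\pi-I$ is piecewise affine, and its linear parts are signed permutation matrices.*

*Proof.* The lines $s=0$, $t=0$, and $s=\pm t$ determine eight rays and eight sectors, each invariant under $J$. The Euclidean tangent and normal cones of $O$ at $\pi\zeta$ are unions of some of these and the origin. They are polar to each other, so (14) follows. Each linear part of $\pi$ is $0$, $I$, or the orthogonal projection onto one of the four lines. □

## 3. Main Results

Let $\tau_j:B_j\to\Omega$ be a countable, possibly finite or empty, family of links, and write $U_j=U_{\tau_j}$. Consider the conditions

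$$l\le x\le r\quad\text{a.e. on }\Omega,\tag{15}$$

$$l_j^+\le x+U_jx\le r_j^+,\qquad l_j^-\le x-U_jx\le r_j^-\quad\text{a.e. on }B_j,\tag{16}$$

where all bounds are measurable and may be infinite. Let $G_j(x)\subseteq B_j$ be the set on which $x$ violates one of the inequalities (16). The set $C$ of all $x\in E$ satisfying (15) and (16) is called a *chamfered box* if it is nonempty and the following holds:

**(M)** For every $x\in E$ satisfying (15), the sets $G_j(x)\cup\tau_jG_j(x)$ are pairwise disjoint up to null sets.

For such a set, let $O_j(\omega)$ be the polygon to which (15) and the $j$th condition (16) confine $(x,U_jx)(\omega)$. It is nonempty a.e. and has the form in Lemma 10. Let $\pi_{j,\omega}$ be the Euclidean projection onto it. Given $z\in E$, define $b$ by

$$\begin{aligned}
y&=\operatorname{med}(l,z,r),\\
(b,U_jb)(\omega)&=\pi_{j,\omega}\big((z,U_jz)(\omega)\big),\qquad\omega\in G_j(y),\\
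b&=y\quad\text{off }\textstyle\bigcup_j\big(G_j(y)\cup\tau_jG_j(y)\big).
\end{aligned}\tag{17}$$

Here $y\in E$, because $|z-y|\le|z-x|$ for any $x\in C$. By (M), the function $b$ is well defined a.e.

**Theorem 11.** *Let $E=L_p(\Omega,\mu)$ be real, where $1<p<\infty$, $p\ne2$, and $\mu$ is a $\sigma$-finite measure on a standard Borel space. For a nonempty closed convex set $C\subseteq E$, the following are equivalent:*

(i) *$P_C$ is nonexpansive, that is, $Q_C$ exists and equals $P_C$;*

(ii) *$2P_C-I$ is nonexpansive;*

(iii) *$C$ is a chamfered box.*

*In this case $P_Cz$ is the function $b$ in (17), and $2P_C-I$ maps every segment to a path of the same length.*

*Proof.* Clearly (ii) implies (i). The rest is proved in three steps.

*Step 1: (i) implies (iii).* By Lemma 6, $C$ is defined by countably many elementary inequalities. List their links as $\tau_1,\tau_2,\dots$. Remove from the domain of $\tau_j$ every $\omega$ for which the unordered pair $\{\omega,\tau_j\omega\}$ occurs for an earlier link. Each pair now occurs exactly once. With $\{x_n\}$ as in (11), put

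$$l=\inf_nx_n,\quad r=\sup_nx_n,\quad l_j^\pm=\inf_n(x_n\pm U_jx_n),\quad r_j^\pm=\sup_n(x_n\pm U_jx_n).$$

Every element of $C$ satisfies (15) and (16).

Conversely, each of the original inequalities holds a.e. for all $x_n$. The weights in (2) agree a.e. where two links agree, and they are inverted when a link is inverted. So, at almost every point, the left side of an original inequality is a nonzero multiple of one of the expressions bounded in (15) and (16). These conditions therefore imply the original inequalities, and so they define $C$.

Suppose that (M) fails for some $x$ and indices $i\ne j$. Then there are a set $B$ of positive measure and maps $\theta_2\in\{\tau_i,\tau_i^{-1}\}$, $\theta_3\in\{\tau_j,\tau_j^{-1}\}$ such that $x$ violates (16) on both pairs $\{\omega,\theta_2\omega\}$ and $\{\omega,\theta_3\omega\}$ for $\omega\in B$. Let $\theta_1$ be the identity. The three maps have distinct values on $B$, because no pair is repeated.

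In the notation (11), $\hat x(\omega)$ lies a.e. in the bounding box of $\Gamma(\omega)$, while its projections lie outside $\Gamma_{12}(\omega)$ and $\Gamma_{13}(\omega)$. By Lemma 8, applied to the three maps and to each two of them, $\Gamma(\omega)$ satisfies the hypotheses of Lemma 9 a.e. This is a contradiction.

*Step 2: (iii) implies (i) and the formula.* Let $z,y,b$ be as in (17), and let $x\in C$. By (14), $\pi_{j,\omega}$ is also the nearest point map for the $\ell_p^2$ norm. Hence $\|z-b\|\le\|z-x\|$, and $b\in E$. At the points where (17) sets $b=y$, we have $(z-b)(x-b)\le0$. Using this, and integrating (14) over the sets $G_j(y)$, we get

$$\langle x-b,J(z-b)\rangle\le0,\qquad\langle z-b,J(x-b)\rangle\le0.\tag{18}$$

It remains to show that $b\in C$. The functions $b_t=(1-t)b+ty$, $0\le t\le1$, satisfy (15). On $G_j(y)$, the point $(y,U_jy)$ is the Euclidean projection of $(z,U_jz)$ onto the rectangle given by (15), and it lies outside $O_j$. So, for $t>0$, the point $(b_t,U_jb_t)$ is strictly closer to $(z,U_jz)$ than $(b,U_jb)$ is. It cannot belong to $O_j$. Therefore

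$$G_j(y)\subseteq G_j(b_t),\qquad0<t\le1.\tag{19}$$

Suppose that some $G_i(b)$ has positive measure. By (17), almost every $\omega\in G_i(b)$ lies outside $G_i(y)$. Hence $b$ and $y$ differ at $\omega$ or at $\tau_i\omega$, and that point belongs to $G_j(y)\cup\tau_jG_j(y)$ for some $j\ne i$. Violation of (16) is an open condition, so $\omega\in G_i(b_{1/n})$ for all large $n$. By (19), condition (M) then fails for some $b_{1/n}$.

Thus $b\in C$. By (18) and Lemma 1, $b=P_Cz$ and $P_C$ is nonexpansive.

*Step 3: (iii) implies (ii) and the length assertion.* Fix $z,d\in E$, and put $z_t=z+td$ and $R_t=2P_Cz_t-z_t$ for $0\le t\le1$. The path $R_t$ is Lipschitz in $L_p$, so it is the Bochner integral of its derivative. Choose a jointly measurable version that is absolutely continuous in $t$ for almost every $\omega$. Let $y_t=\operatorname{med}(l,z_t,r)$.

Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. Apply this to each of the countably many formulas in (17), and use Fubini's theorem and Lemma 10. For almost every $t$, we find that $(R_t',U_jR_t')$ is a signed permutation of $(d,U_jd)$ a.e. on $G_j(y_t)$. At almost every point outside these pairs, $R_t'=\pm d$.

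By (M), it follows that $\|R_t'\|=\|d\|$ for almost every $t$. So the path has length $\|d\|$, and $\|R_1-R_0\|\le\|d\|$. □

Translating the origin gives the answer to the Question.

**Corollary 12.** *Let $E$ be as in Theorem 11, and let $\mathcal F$ be a closed convex sunny nonexpansive retract of $E$. Then $Q_{\mathcal F-u}(0)$ is the minimum-norm element of $\mathcal F-u$ for every $u\in E$ if and only if $\mathcal F$ is a chamfered box. Otherwise this fails for a nonempty open set of points $u$.*

*Proof.* The two points are $Q_{\mathcal F}u-u$ and $P_{\mathcal F}u-u$, and both depend continuously on $u$. □

The equivalence of (i) and (ii) needs no assumption on the measure.

**Corollary 13.** *Let $C$ be a nonempty closed convex subset of any real $L_p$ space, $1<p<\infty$, $p\ne2$. If $P_C$ is nonexpansive, then so are $2P_C-I$ and $I-P_C$.*

*Proof.* Any two points lie in a separable closed sublattice $E_0$ that is invariant under the continuous map $P_C$. This sublattice is isometric to a space of the kind in Theorem 11 (see [13]), and $P_C$ restricts to the metric projection onto $C\cap E_0$. Hence $2P_C-I$ is nonexpansive. So is $I-P_C=\frac12\big(I-(2P_C-I)\big)$. □

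For counting measure, the weights in (2) equal one, and we obtain the following.

**Corollary 14.** *Let $C$ be a nonempty closed convex subset of real $\ell_p$ or $\ell_p^n$, $1<p<\infty$, $p\ne2$. Then $P_C$ is nonexpansive if and only if $C$ is cut from a box $\{l_i\le x_i\le r_i\}$ by inequalities $\pm x_i\pm x_j\le c$, $i\ne j$, such that no point of the box violates two inequalities that share exactly one index.*

*In this case each coordinate of $P_Cz$ depends on at most three coordinates of $z$, through a formula that does not involve $p$. Moreover, $\|P_Cz-P_Cz'\|_q\le\|z-z'\|_q$ for all $1\le q\le\infty$.*

*Proof.* The first assertion is Theorem 11. Suppose that two inequalities on $\{i,j\}$ and $\{i,k\}$, $j\ne k$, have the same sign at $x_i$, and that each is violated somewhere in the box. Taking the more extreme of the two values of $x_i$ gives a point of the box that violates both. So $i$ has at most one effective partner for each sign, and (17) gives the second assertion. In Step 3, $R_t'$ is obtained from $d$ by sign changes and disjoint transpositions. Minkowski's inequality gives the last assertion. □

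**Example 15.** Let $\tau$ be an irrational rotation of the circle $\mathbb T$, and let $1/2\le c<1$. Consider

$$C=\{x\in L_p(\mathbb T):0\le x\le1,\ \ x-x\circ\tau\le c\}.$$

Restrict $\tau$ to the arcs of a sufficiently fine partition to obtain links. If $0\le x\le1$ violates the pair $\{\omega,\tau\omega\}$, then $x(\omega)>1/2>x(\tau\omega)$. So (M) holds and $P_C$ is nonexpansive, although the constraints join each point to a dense orbit.

Condition (M) cannot be omitted. For $c\ge0$, consider

$$\{x\in[0,1]^3:x_1-x_2\le c,\ \ x_2-x_3\le c\}\subseteq\ell_p^3.$$

Its metric projection is nonexpansive if $c\ge1/2$, by the same argument. If $c<1/2$, it is not: inequality (10) fails for $a=(\frac12+c,\frac12,\frac12-c)$, $f=(2,-1,-1)$, and $y=a+\varepsilon(1,1,1)$ with small $\varepsilon>0$.

**Remark 16.** If a linear projection $P$ and its complement are contractive, then $P$ is the metric projection onto its range. By Corollary 13, the involution $2P-I$ is a contraction, and hence an isometry. Thus the real case of the theorem of [4, 5] is the linear case of our result. Corollary 12 complements [1, Theorem 12]: for solution sets in the spaces of Theorem 11, it says exactly when a limit of the form $Q_{\mathcal F}(0)$ is the minimum-norm solution for every choice of origin. Complex $L_p$ spaces are not treated here.

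## References

[1] H. Zegeye and N. Shahzad, "Extragradient method for solutions of variational inequality problems in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 832548, 2013.

[2] R. R. Phelps, "Convex sets and nearest points," *Proceedings of the American Mathematical Society*, vol. 8, pp. 790–797, 1957.

[3] T. Andô, "Contractive projections in $L_p$ spaces," *Pacific Journal of Mathematics*, vol. 17, pp. 391–405, 1966.

[4] C. Byrne and F. E. Sullivan, "Contractive projections with contractive complement in $L_p$ space," *Journal of Multivariate Analysis*, vol. 2, pp. 1–13, 1972.

[5] S. J. Bernau and H. E. Lacey, "Bicontractive projections and reordering of $L_p$-spaces," *Pacific Journal of Mathematics*, vol. 69, pp. 291–302, 1977.

[6] P. A. Borodin, Yu. Yu. Druzhinin, and K. V. Chesnokova, "Finite-dimensional subspaces of $L_p$ with Lipschitz metric projection," *Mathematical Notes*, vol. 102, pp. 465–474, 2017.

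[7] W. J. Davis and P. Enflo, "Contractive projections on $\ell_p$ spaces," in *Analysis at Urbana I*, London Mathematical Society Lecture Note Series, vol. 137, pp. 151–161, Cambridge University Press, 1989.

[8] R. E. Bruck, Jr., "Nonexpansive projections on subsets of Banach spaces," *Pacific Journal of Mathematics*, vol. 47, pp. 341–355, 1973.

[9] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[10] J. von Neumann, "Einige Sätze über messbare Abbildungen," *Annals of Mathematics*, vol. 33, pp. 574–586, 1932.

[11] S. J. Bernau and H. E. Lacey, "The range of a contractive projection on an $L_p$-space," *Pacific Journal of Mathematics*, vol. 53, pp. 21–41, 1974.

[12] V. Strassen, "The existence of probability measures with given marginals," *Annals of Mathematical Statistics*, vol. 36, pp. 423–439, 1965.

[13] H. E. Lacey, *The Isometric Theory of Classical Banach Spaces*, Springer, Berlin, 1974.
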